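\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Grad}{Grad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\score}{sc}

\begin{document}
\title{Route-Sampling Primal-Dual Method for Equilibrium in Hierarchical Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the computation of logit equilibria in hierarchical congestion population games with arbitrary non-decreasing costs. The method of Dvurechensky et al. reaches the duality gap $4LR_2^2/T^2$ by loading the network $O(T)$ times. We give a randomized method that attains the same bound with a number of loadings only polylogarithmic in $T$. For $|O|$ origins, $|E|$ edges and trips of $l$ edges, the part of the total work that is linear in $T$ drops from $|O||E|\,l\,T$ to $\sqrt{|E|}\,l\,T$, up to logarithms and a factor determined by the hierarchy. The main step is a spectral approximation of the dual Hessian by about $|E|$ pairs of sampled trips.
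\end{abstract}

\section{Problem Statement}

In this section, we recall the model of \cite{DGG}, fix the way in which work is counted, and state the bound to be improved.

There are $m$ levels. The edges of the graph $\Gamma^k$ of level $k$ are divided into real edges $\tilde E^k$ and virtual edges $\bar E^k$, with $\bar E^m=\emptyset$. The correspondences $w\in OD^1$ have given demands $d_w>0$. The correspondences of level $k+1$ are the virtual edges of level $k$, that is, $OD^{k+1}=\bar E^k$. Each $w\in OD^k$ has a finite non-empty set $P_w$ of routes in $\Gamma^k$. A route has at least one edge, and its edges are counted with multiplicity. Virtual edges that occur in no route are deleted. We put $E=\coprod_k\tilde E^k$ and $n=|E|$.

Let $X$ be the polytope of route flows $x\ge0$ with $\sum_{p\in P_w}x_p=d_w$ for all $w$, where the demand $d_w$ of a virtual edge is the flow on that edge. Let $f(x)\in\mathbb R^n$ be the flows on the real edges. Every $e\in E$ has a non-decreasing cost $\tau_e$, which we extend to negative arguments by $\tau_e(0)$. Given $\gamma_1,\dots,\gamma_m>0$, the primal objective is $\Psi(x)=\sigma(f(x))+\Ent(x)$, where
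\[
\sigma(f)=\sum_{e\in E}\int_0^{f_e}\tau_e(z)\,dz,\qquad
\Ent(x)=\sum_{k=1}^m\gamma_k\sum_{w\in OD^k}\sum_{p\in P_w}x_p\ln\frac{x_p}{d_w}.
\]
The function $\Ent$ is convex on $X$, because $d_w$ is affine in $x$.

For $t\in\mathbb R^n$, $w\in OD^k$ and $p\in P_w$ define, starting from level $m$,
\begin{equation}\label{eq:V}
Q_p(t)=-\sum_{e\in p\cap\tilde E^k}t_e+\sum_{w'\in p\cap\bar E^k}V_{w'}(t),\qquad
V_w(t)=\gamma_k\ln\sum_{p\in P_w}e^{Q_p(t)/\gamma_k}.
\end{equation}
The logit probabilities are $\pi_p=e^{(Q_p-V_w)/\gamma_k}$. The logit flow $x(t)\in X$ is given, starting from level $1$, by $x_p=d_w\pi_p$. The dual objective is
\[
F(t)=\Phi(t)+h(t),\qquad \Phi(t)=\sum_{w\in OD^1}d_wV_w(t),\qquad h=\sigma^*.
\]
By \cite[Theorem 1]{DGG}, the equilibrium flow minimizes $\Psi$, the equilibrium costs $t^*$ minimize $F$, and the two minima add up to zero.

For every $x\in X$, the sum $\sum_k\gamma_k\sum_px_p\ln\pi_p=\sum_k\sum_px_p(Q_p-V_w)$ telescopes to $-\ip{f(x)}{t}-\Phi(t)$. Hence Gibbs' inequality gives
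\begin{equation}\label{eq:gibbs}
\Ent(x)+\ip{f(x)}{t}+\Phi(t)\ge0,\qquad\text{with equality for }x=x(t).
\end{equation}
Together with Fenchel's inequality, this shows that $F(t)+\Psi(x)\ge0$.

The sets $P_w$ may be exponentially large. In \cite{DGG} they are handled by the smoothed Bellman--Ford recursion (see also \cite{Nes07}), and we make this assumption explicit. Each level has an acyclic \emph{route graph} with out-degrees at most two, some of whose arcs are labelled by edges of $\Gamma^k$. Each $w$ has a root, and the labels give a bijection between the maximal paths from this root and $P_w$. At most $O(\ln W)$ consecutive arcs are unlabelled, where $W\ge n$ bounds the total size of the route graphs.

For example, let $P_w$ consist of all walks with at most $l_k$ edges. The nodes are then the triples (origin, vertex, number of edges), and large out-degrees are replaced by balanced binary trees. This gives $W=O(\sum_k|O^k||E^k|l_k)$, where $O^k$ and $E^k$ are the origins and the edges of $\Gamma^k$.

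A backward pass through the route graphs evaluates \eqref{eq:V}. It also yields arc probabilities whose product along the path of $p$ is $\pi_p$. A forward pass then yields all $d_w$ and $f(x(t))$. We call this computation a \emph{loading}; it costs $O(W)$ operations. We use exact real arithmetic. An elementary function, a uniform or Gaussian random number, and a scalar proximal step for one component of $h$ each count as one operation. Such proximal steps are also required in \cite{DGG}.

A \emph{trip} for $w$ is a route $p\in P_w$ together with a trip for every occurrence of a virtual edge in $p$. Its \emph{count vector} $a\in\mathbb Z_+^n$ records the real edges used. Let $l_w$ be the largest number of real and virtual edges in a trip for $w\in OD^1$, and let $G_w$ be a known positive bound on $\norm a$ for these trips. The norm is Euclidean, so $G_w=l_w$ is always possible. Put $l=\max l_w$, $G=\max G_w$, $\gamma=\min\gamma_k$, and
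\begin{equation}\label{eq:const}
L=\frac1\gamma\sum_{w\in OD^1}d_wG_w^2,\quad M=\frac{3mG}{\gamma},\quad
\rho=\Bigl\lceil\max_k\sum_{j\le k}\frac{\gamma_k}{\gamma_j}\Bigr\rceil,\quad s=\rho l.
\end{equation}
We do not assume the usual nested logit condition $\gamma_1\ge\dots\ge\gamma_m$, but under it $\rho\le m$.

Theorem 4 of \cite{DGG}, with the estimate of the Lipschitz constant given there (our $L$ for $G_w=l_w$), reads as follows. Starting from $t_0$, in $T$ iterations, that is, in $O(WT)$ operations, one obtains $\hat t$ and $\bar x\in X$ such that, for $\bar f=f(\bar x)$,
\begin{equation}\label{eq:old}
F(\hat t)+\Psi(\bar x)\le\frac{4LR_2^2}{T^2},\qquad
R_2^2=\tfrac12\max\bigl\{\norm{t_0-t^*}^2,\norm{\tau(\bar f)-t^*}^2\bigr\}.
\end{equation}
Theorem~\ref{th:main} below attains \eqref{eq:old}, with probability at least $1-\delta$, in
\begin{equation}\label{eq:new}
\tO\bigl(N(W+sn)+s\sqrt n\,T\bigr),\qquad N=1+(MR)^{2/3},\quad R=\norm{t_0-t^*},
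\end{equation}
operations. The number $N$ does not depend on $T$. Throughout, $\tO$ hides powers of the logarithms of $W$, $N$, $T$, $1/\delta$ and of the other quantities in the bound.

\section{General Numerical Method}

In this section, we minimize an abstract function $F=\Phi+h$ on $\mathbb R^n$ that has a minimizer $t^*$. The function $h$ is separable, proper, closed and convex. The function $\Phi$ is convex, twice continuously differentiable, and has the following properties.
\begin{itemize}
\item[(A1)] $\tr\nabla^2\Phi(t)\le L$ for all $t$, and a gradient costs $O(W)$ operations, $W\ge n$.
\item[(A2)] $\nabla^2\Phi(t')\preceq e^{M\norm{t'-t}}\nabla^2\Phi(t)$ for all $t,t'$.
\item[(A3)] Given $t$, $\mu>0$ and $\delta$, in $\tO(W+sn+s\sqrt{nL/\mu})$ operations one can find a matrix $B$ with $\tO(n)$ rows, each with $O(s)$ non-zero entries, such that with probability at least $1-\delta$ we have $\norm B_F^2\le4L$ and
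\[
\tfrac12(\nabla^2\Phi(t)+\mu I)\preceq B^\top B+\mu I\preceq3(\nabla^2\Phi(t)+\mu I).
\]
\end{itemize}
We write $\norm u_P^2=\ip{Pu}{u}$, and keep the notation $R$, $N$ of \eqref{eq:new}.

\subsection{Algorithm description}

The outer loop is the contracting proximal scheme of Doikov's accelerated Newton method \cite{Doi}. The count $(MR)^{2/3}$ is known from that work and from Carmon et al. \cite{Ball}. We make three changes: 1) exact composite Newton steps are replaced by continuation in a regularization parameter, which needs only the sparse matrices from (A3); 2) subproblems are accepted by the relative error test of Solodov and Svaiter \cite{SS}, so the primal-dual inequality has no error terms; 3) the distance $R$ is not an input.

Fix $\theta\in(0,1/2]$ and put $r=1/(48\theta M)$. In iteration $i\ge2$ we use the notation $z=z_{i-1}$, $\Lambda=\theta^2A_iL$, and
\begin{gather*}
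\varphi(v)=A_i\Phi\bigl((1-\theta)t_{i-1}+\theta v\bigr),\\
\varphi_\lambda(v)=\varphi(v)+\tfrac\lambda2\norm{v-z}^2,\qquad
\omega_\lambda=\varphi_\lambda+\alpha_ih.
\end{gather*}
By (A1), $0\preceq\nabla^2\varphi\preceq\Lambda I$. A triple $(\lambda,y,\zeta)$ is \emph{admissible} if
\[
\zeta\in\partial\omega_\lambda(y),\qquad \norm\zeta\le\tfrac\lambda2\min\{\norm{y-z},r\}.
\]
The procedure \textsc{Refine} is constructed in Lemma~\ref{lem:refine}.

\begin{algorithm}
\begin{algorithmic}
\Require $t_0$: starting point; $T\ge1$: accuracy parameter; $\theta$.
\State $z_0\gets t_0$, $A_0\gets0$, $A_1\gets\alpha_1\gets1/(2L)$, $i\gets1$
\State $t_1\gets y_1\gets\argmin_u\{\alpha_1\ip{\nabla\Phi(t_0)}{u}+\alpha_1h(u)+\frac12\norm{u-t_0}^2\}$
\State $\zeta_1\gets\alpha_1(\nabla\Phi(t_1)-\nabla\Phi(t_0))$, $z_1\gets y_1-\zeta_1$
\While{$A_i<T^2/L$}
 \State $i\gets i+1$, $A_i\gets A_{i-1}/(1-\theta)$, $\alpha_i\gets\theta A_i$, $\lambda\gets\max\{1/2,\Lambda\}$
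 \Repeat
  \State $\lambda\gets2\lambda$
  \State $y\gets\argmin_u\{\ip{\nabla\varphi(z)}{u}+\alpha_ih(u)+\frac\lambda2\norm{u-z}^2\}$, $\zeta\gets\nabla\varphi(y)-\nabla\varphi(z)$
 \Until{$\norm\zeta\le\frac\lambda2\min\{\norm{y-z},r\}$}
 \While{$\lambda>1$}
  \State $\lambda'\gets\max\{1,\ \lambda-\frac\lambda2\min\{1,r/\norm{y-z}\}\}$ \Comment{$r/0=\infty$}
  \State $(y,\zeta)\gets\textsc{Refine}(\lambda',y,\zeta-(\lambda-\lambda')(y-z))$, $\lambda\gets\lambda'$
 \EndWhile
 \State $y_i\gets y$, $\zeta_i\gets\zeta$, $z_i\gets y_i-\zeta_i$, $t_i\gets(1-\theta)t_{i-1}+\theta y_i$
\EndWhile
\State \Return $\hat t=t_i$, $A=A_i$, and the pairs $(\alpha_1,t_1),\dots,(\alpha_i,t_i)$
\end{algorithmic}
\caption{One run of the sampled second-order method.}\label{alg}
\end{algorithm}

A \emph{step} is one pass through either of the two inner loops. The complete method runs Algorithm~\ref{alg} with $\theta=1/2,1/4,\dots$ and returns the output of the first run that finishes within $c\,\theta^{-1}\ln^2(2T)$ steps. Longer runs are interrupted. The absolute constant $c$ comes from the proof of Theorem~\ref{th:general}.

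\subsection{Convergence rate}

We start with the quadratic subproblems. The first lemma is accelerated coordinate descent \cite{LS,AQRY,NS} applied to a dual problem, as in \cite{SZ}. The method is known. We include a proof because we need both a relative error bound and a sparse implementation.

\begin{lemma}\label{lem:quad}
Let $B$ have $q$ rows with $O(s)$ non-zero entries each. Let $\mu>0$, $P=B^\top B+\mu I$ and $\kappa=\norm B_F^2/\mu$. Let $\chi$ be a linear function, possibly plus a positive multiple of $h$, and let $u^*$ minimize $\frac12\norm{u-v}_P^2+\chi(u)$. For $\eta,\delta\in(0,1)$, in $\tO(n+s(q+\sqrt{q\kappa})\ln(2/\eta))$ operations one can find $\hat u$ such that
\[
\norm{\hat u-u^*}_P\le\eta\norm{v-u^*}_P
\]
with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We may assume that $v=0$ and $q\ge2$. Put $\chi_\mu=\chi+\frac\mu2\norm\cdot^2$ and, for $y\in\mathbb R^q$,
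\[
g(y)=\tfrac12\norm y^2+\chi_\mu^*(-B^\top y),\qquad u(y)=\nabla\chi_\mu^*(-B^\top y).
\]
Then $\nabla g(y)=y-Bu(y)$. By the optimality condition for $u^*$, the point $y^*=Bu^*$ satisfies $u(y^*)=u^*$ and minimizes $g$. The function $g$ is $1$-strongly convex and $(1+\kappa)$-smooth. Along coordinate $j$ it is smooth with constant $L_j=1+\norm{b_j}^2/\mu$, where $b_j$ is row $j$ of $B$. Put
\[
\beta^{-1}=\sum_j\sqrt{L_j}\le\sqrt{q(q+\kappa)},\qquad p_j=\beta\sqrt{L_j}.
\]

In this proof, $x,y,z$ denote vectors in $\mathbb R^q$. Start from $y=z=0$. In each iteration, draw $j$ with probability $p_j$ and set
\begin{gather*}
x=\frac{y+\beta z}{1+\beta},\qquad \bar z=(1-\beta)z+\beta x,\\
y^+=x-\frac{\partial_jg(x)}{L_j}e_j,\qquad z^+=\bar z-\frac{\beta\,\partial_jg(x)}{p_j}e_j.
\end{gather*}
We have $g(y^+)\le g(x)-(\partial_jg(x))^2/(2L_j)$ and $p_j/L_j=\beta^2/p_j$. So the squares of the partial derivatives cancel in expectation, and
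\[
\Ex\bigl[g(y^+)+\tfrac12\norm{z^+-y^*}^2\bigr]\le g(x)+\tfrac12\norm{\bar z-y^*}^2-\beta\ip{\nabla g(x)}{\bar z-y^*}.
\]
Here $\beta(\bar z-y^*)=\beta(x-y^*)+(1-\beta)(x-y)$, and
\begin{align*}
\norm{\bar z-y^*}^2&\le(1-\beta)\norm{z-y^*}^2+\beta\norm{x-y^*}^2,\\
\ip{\nabla g(x)}{y^*-x}&\le g(y^*)-g(x)-\tfrac12\norm{x-y^*}^2,\\
\ip{\nabla g(x)}{y-x}&\le g(y)-g(x).
\end{align*}
Therefore each iteration multiplies the expectation of $g(y)-g(y^*)+\frac12\norm{z-y^*}^2$ by at most $1-\beta$. Initially this quantity is at most $\frac12(2+\kappa)\norm{u^*}_P^2$. Since $\nabla\chi_\mu^*$ is $\mu^{-1}$-Lipschitz, $\norm{u(z)-u^*}_P^2\le\kappa(1+\kappa)\norm{z-y^*}^2$. After $k$ iterations we thus have
\[
\Ex\norm{u(z)-u^*}_P^2\le(2+\kappa)^3(1-\beta)^k\norm{u^*}_P^2.
\]
By Markov's inequality, $\hat u=u(z)$ is as required for $k=O(\beta^{-1}\ln\frac{2+\kappa}{\eta\delta})$.

Apart from a change in coordinate $j$, an iteration preserves $y+z$ and multiplies $y-z$ by $\varrho=(1-\beta)/(1+\beta)$. We store $y+z$, $\varrho^{-k}(y-z)$ and their images under $B^\top$. By separability, $\partial_jg(x)$ needs only the $O(s)$ components of $u(x)$ in the support of $b_j$, and each of them is a scalar proximal step. So an iteration costs $\tO(s)$ operations.
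\qed
\end{proof}

\begin{lemma}\label{lem:refine}
Let $\lambda\ge1$, $\zeta\in\partial\omega_\lambda(y)$ and $\norm\zeta\le2\lambda r$. There is a procedure $\textsc{Refine}(\lambda,y,\zeta)$ of cost $\tO(W+sn+s\sqrt{n\Lambda})$ which returns $y^+$ and $\zeta^+\in\partial\omega_\lambda(y^+)$ such that $\norm{\zeta^+}\le\norm\zeta/12$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
The failure probability is divided equally among the $O(\ln(2+\Lambda))$ randomized calls below, and we assume that they all succeed.

Apply (A3) at $(1-\theta)t_{i-1}+\theta y$ with $\mu=\lambda/(\theta^2A_i)$, so that $L/\mu\le\Lambda$. The matrix $P=4\theta^2A_i(B^\top B+\mu I)$ satisfies $P\succeq4\lambda I$ and $2\nabla^2\varphi_\lambda(y)\preceq P\preceq12\nabla^2\varphi_\lambda(y)$. Since $24r\theta M=1/2$ and $e^{1/2}<2$, property (A2) gives
\begin{equation}\label{eq:local}
P/24\preceq\nabla^2\varphi_\lambda(v)\preceq P\qquad\text{for }\norm{v-y}\le24r.
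\end{equation}
Consider the map
\[
\Grad_P(v)=\argmin_u\bigl\{\ip{\nabla\varphi_\lambda(v)}{u}+\tfrac12\norm{u-v}_P^2+\alpha_ih(u)\bigr\}.
\]
It is the composition of $v\mapsto v-P^{-1}\nabla\varphi_\lambda(v)$ with a proximal map that is non-expansive in $\norm\cdot_P$. Hence it is a contraction in this norm, with factor $23/24$, on the ball in \eqref{eq:local}. The same proximal map sends $y-P^{-1}(\nabla\varphi_\lambda(y)-\zeta)$ to $y$. Consequently
\[
\norm{\Grad_P(y)-y}_P\le\norm\zeta_{P^{-1}}\le b:=\norm\zeta/(2\sqrt\lambda).
\]
If $\norm{v-y}_P\le48b$, then $\norm{v-y}\le12\norm\zeta/\lambda\le24r$, so $v$ lies in that ball. Thus $\Grad_P$ maps $\{v:\norm{v-y}_P\le24b\}$ into itself and has a fixed point $v^*$ there. This point minimizes $\omega_\lambda$.

Let $v_0=y$, and let $v_{j+1}$ be the approximation of $\Grad_P(v_j)$ from Lemma~\ref{lem:quad} with $\eta=1/96$. In these calls $q=\tO(n)$ and $\kappa\le4\Lambda$. If $\norm{v_j-v^*}_P\le24b$, then $v_j$ lies in the ball, and
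\[
\norm{v_{j+1}-v^*}_P\le\bigl(\tfrac{23}{24}+\tfrac2{96}\bigr)\norm{v_j-v^*}_P=\tfrac{47}{48}\norm{v_j-v^*}_P.
\]
By induction this holds for all $j$, whence $\norm{v_j-v^*}\le6(47/48)^j\norm\zeta/\lambda$.

Finally, make one exact Euclidean step $y^+=\Grad_{(\Lambda+\lambda)I}(v_j)$. Its optimality condition shows that
\[
\zeta^+:=\nabla\varphi_\lambda(y^+)-\nabla\varphi_\lambda(v_j)-(\Lambda+\lambda)(y^+-v_j)\in\partial\omega_\lambda(y^+).
\]
As $0\preceq\nabla^2\varphi_\lambda\preceq(\Lambda+\lambda)I$, the Euclidean step is non-expansive. It fixes $v^*$, so
\[
\norm{\zeta^+}\le(\Lambda+\lambda)\norm{y^+-v_j}\le2(\Lambda+\lambda)\norm{v_j-v^*}\le12(1+\Lambda)\bigl(\tfrac{47}{48}\bigr)^j\norm\zeta.
\]
It suffices to take $j=O(\ln(2+\Lambda))$.
\qed
\end{proof}

\begin{lemma}\label{lem:inner}
Suppose that all calls of \textsc{Refine} succeed. Then iteration $i\ge2$ ends with an admissible triple $(1,y_i,\zeta_i)$. The number of its steps is
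\[
O\bigl((1+\Delta_i/r)\ln(2+\Lambda+\Lambda\Delta_i/r)\bigr),\qquad \Delta_i:=\norm{y_i-z_{i-1}}.
\]
\end{lemma}

\begin{proof}
Let $v_\lambda$ minimize $\omega_\lambda$ and put $D_\lambda=\norm{v_\lambda-z}$. Adding the inequalities $\omega_\lambda(v_\lambda)\le\omega_\lambda(v_{\lambda'})$ and $\omega_{\lambda'}(v_{\lambda'})\le\omega_{\lambda'}(v_\lambda)$, we see that $D_\lambda$ is non-increasing in $\lambda$. For $\zeta\in\partial\omega_\lambda(y)$, strong convexity gives $\norm{y-v_\lambda}\le\norm\zeta/\lambda$. Hence
\begin{equation}\label{eq:D}
\norm\zeta\le\tfrac\lambda2\norm{y-z}\quad\Longrightarrow\quad
\tfrac12\norm{y-z}\le D_\lambda\le\tfrac32\norm{y-z}.
\end{equation}

In the first inner loop, $\zeta\in\partial\omega_\lambda(y)$ and $\norm\zeta\le\Lambda\norm{y-z}\le\frac\lambda2\norm{y-z}$. By \eqref{eq:D}, $\norm\zeta\le2\Lambda D_1$. So this loop ends with an admissible triple and with
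\[
\lambda\le\lambda_0:=\max\{1,\,2\Lambda,\,8\Lambda D_1/r\}.
\]

Consider a step of the second loop that starts from an admissible triple, and put $r'=\min\{\norm{y-z},r\}$. We have $\lambda'\ge\lambda/2$ and $(\lambda-\lambda')\norm{y-z}\le\lambda r'/2$. The vector passed to \textsc{Refine} therefore belongs to $\partial\omega_{\lambda'}(y)$ and has norm at most $\lambda r'\le2\lambda'r'$. Lemma~\ref{lem:refine} applies and gives $\norm{\zeta^+}\le\lambda'r'/6$. Moreover,
\[
\norm{y^+-z}\ge D_{\lambda'}-r'/6\ge D_\lambda-r'/6\ge r'/3.
\]
Thus the new triple is admissible.

Since $\norm{y-z}\le2D_1$ throughout, each step of the second loop, except the last, multiplies $\lambda$ by at most $1-\frac12\min\{1,r/(2D_1)\}$. The two loops together make $O((1+D_1/r)\ln(2\lambda_0))$ steps. At the end, \eqref{eq:D} gives $D_1\le\frac32\Delta_i$.
\qed
\end{proof}

\begin{theorem}\label{th:general}
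Assume (A1)--(A3), and let $T\ge1$, $\delta\in(0,1)$. With probability at least $1-\delta$, the complete method stops after $\tO(N)$ steps and $\tO(N(W+sn)+s\sqrt n\,T)$ operations, and for every $u\in\mathbb R^n$
\begin{equation}\label{eq:pd}
F(\hat t)\le\sum_i\frac{\alpha_i}{A}\bigl[\Phi(t_i)+\ip{\nabla\Phi(t_i)}{u-t_i}\bigr]+h(u)+\frac{L\norm{u-t_0}^2}{2T^2}.
\end{equation}
\end{theorem}

\begin{proof}
Give the $j$-th call of \textsc{Refine}, counted over all runs, the failure probability $\delta/(2j^2)$. With probability at least $1-\delta$ all calls succeed, and we assume this.

Consider an uninterrupted run. By construction for $i=1$, and by Lemma~\ref{lem:inner} for $i\ge2$, we have $\norm{\zeta_i}\le\Delta_i/2$ and
\[
z_{i-1}-z_i=\alpha_i(\nabla\Phi(t_i)+h_i')\qquad\text{for some }h_i'\in\partial h(y_i).
\]
Denote the expression in square brackets in \eqref{eq:pd} by $\Phi_i(u)$. The convexity of $\Phi$ and the identity $A_{i-1}(t_i-t_{i-1})=\alpha_i(y_i-t_i)$ give
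\[
A_i\Phi(t_i)-A_{i-1}\Phi(t_{i-1})\le\alpha_i\Phi_i(y_i).
\]
By the convexity of $h$,
\[
\alpha_i\bigl(\Phi_i(y_i)+h(y_i)\bigr)\le\alpha_i\bigl(\Phi_i(u)+h(u)\bigr)+\ip{z_{i-1}-z_i}{y_i-u}.
\]
Since $y_i-z_i=\zeta_i$, the last term equals
\[
\tfrac12\norm{z_{i-1}-u}^2-\tfrac12\norm{z_i-u}^2+\tfrac12\norm{\zeta_i}^2-\tfrac12\Delta_i^2.
\]
We sum over $i$ and use $\hat t=\sum_i\alpha_iy_i/A$, which implies $Ah(\hat t)\le\sum_i\alpha_ih(y_i)$. This gives
\begin{equation}\label{eq:sum}
AF(\hat t)+\tfrac38\sum_i\Delta_i^2\le\sum_i\alpha_i\bigl(\Phi_i(u)+h(u)\bigr)+\tfrac12\norm{u-t_0}^2.
\end{equation}
As $A\ge T^2/L$, inequality \eqref{eq:pd} follows for any value of $\theta$.

Now we count the steps. Taking $u=t^*$ in \eqref{eq:sum} and using $\Phi_i\le\Phi$, we get $\sum_i\Delta_i^2\le\frac43R^2$. The number of iterations is $i_*\le2+\theta^{-1}\ln(2T^2)$. Also $A\le2T^2/L$, so $\Lambda\le2\theta^2T^2$ in every iteration. Suppose that $MR\le\theta^{-3/2}$. Then $R/r\le48\theta^{-1/2}$, the logarithm in Lemma~\ref{lem:inner} is $O(\ln(2T))$, and
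\[
\sum_i(1+\Delta_i/r)\le i_*+\sqrt{4i_*/3}\;R/r=O\bigl(\theta^{-1}\ln(2T)\bigr).
\]
Such a run makes at most $c\,\theta^{-1}\ln^2(2T)$ steps, with an absolute constant $c$, and so it is not interrupted. Consequently, only values $\theta^{-1}\le2N$ are tried.

By Lemma~\ref{lem:refine}, a step costs $\tO(W+sn+s\sqrt n\,\theta T)$. Hence a run, interrupted or not, costs $\tO(\theta^{-1}(W+sn)+s\sqrt n\,T)$. Summing over the $O(\ln(2N))$ runs completes the proof.
\qed
\end{proof}

\section{Application to the Equilibrium Problem}

In this section, we verify (A1)--(A3) for the function $\Phi$ of Section 1 with the constants \eqref{eq:const}. Fix $t$, and let $d_w$ be the demands in the flow $x(t)$. Draw a route $p\in P_w$ with probability $\pi_p$, and then independently draw, in the same way, a trip for every occurrence of a virtual edge in $p$. Let $a_w$ be the resulting count vector. Every trip is a part of a trip of level $1$, so $\norm{a_w}\le G$ at all levels. We write $\Ex_p$ and $\Cov_p$ for moments with respect to $p$, and put
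\[
S_k=\sum_{w\in OD^k}d_w\Cov_p(\nabla Q_p).
\]

\begin{lemma}\label{lem:deriv}
We have $\nabla\Phi(t)=-f(x(t))$ and
\begin{equation}\label{eq:S}
\nabla^2\Phi(t)=\sum_k\frac{S_k}{\gamma_k},\qquad \sum_{w\in OD^k}d_w\Cov a_w=\sum_{j\ge k}S_j.
\end{equation}
Properties (A1) and (A2) hold.
\end{lemma}

\begin{proof}
From \eqref{eq:V}, $\nabla V_w=\Ex_p\nabla Q_p$. By induction, $\nabla Q_p=-\Ex[a_w\mid p]$ and $\nabla V_w=-\Ex a_w$, which gives the gradient. A second differentiation and the law of total covariance yield
\begin{align*}
\nabla^2V_w&=\gamma_k^{-1}\Cov_p(\nabla Q_p)+\Ex_p\textstyle\sum_{w'\in p}\nabla^2V_{w'},\\
\Cov a_w&=\Cov_p(\nabla Q_p)+\Ex_p\textstyle\sum_{w'\in p}\Cov a_{w'},
\end{align*}
where $w'$ runs over the virtual edges of $p$. Multiply by $d_w$ and sum over $w\in OD^k$. The term of $w'$ then receives the weight $d_{w'}$, and \eqref{eq:S} follows. In particular, $\tr\nabla^2\Phi\le\gamma^{-1}\sum_{w\in OD^1}d_w\Ex\norm{a_w}^2\le L$, which proves (A1).

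The two recursions also give $\nabla^2V_w\preceq\gamma^{-1}\Cov a_w$. Hence
\begin{equation}\label{eq:Q}
0\preceq\nabla^2Q_p\preceq\gamma^{-1}\Cov(a_w\mid p)\preceq\gamma^{-1}G^2I.
\end{equation}
Fix a vector $u$ and a unit vector $v$, and denote the derivative along $v$ by a dot. Put
\[
H_w=\ip{\nabla^2V_wu}{u},\qquad H_p=\ip{\nabla^2Q_pu}{u},\qquad Y_p=\ip{\nabla Q_p-\nabla V_w}{u}.
\]
Then $H_w=\Ex_p[H_p+Y_p^2/\gamma_k]$ and $\Ex_pY_p=0$, so
\[
\dot H_w=\sum_p\dot\pi_p\Bigl(H_p+\frac{Y_p^2}{\gamma_k}\Bigr)+\frac2{\gamma_k}\Ex_p\bigl[Y_p\ip{\nabla^2Q_pu}{v}\bigr]+\Ex_p\dot H_p.
\]
Here $|\dot\pi_p|\le2G\pi_p/\gamma$. By \eqref{eq:Q} and the Cauchy--Schwarz inequality,
\[
\frac2{\gamma_k}\bigl|Y_p\ip{\nabla^2Q_pu}{v}\bigr|\le\frac{2G|Y_p|\sqrt{H_p}}{\gamma_k\sqrt\gamma}\le\frac G\gamma\Bigl(H_p+\frac{Y_p^2}{\gamma_k}\Bigr).
\]
Thus $|\dot H_w|\le3GH_w/\gamma+\Ex_p|\dot H_p|$. Since $H_p=\sum_{w'\in p}H_{w'}$, induction from level $m$ gives $|\dot H_w|\le3(m-k+1)GH_w/\gamma$. Gronwall's inequality along a segment now gives (A2).
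\qed
\end{proof}

It remains to prove (A3). The vectors $\nabla Q_p$ in \eqref{eq:S} are dense and may be exponentially many. We first remove the density.

Define an \emph{averaged trip} $\bar a_w$ as follows. Draw $p\in P_w$, count its real edges, and for every occurrence of a virtual edge $w'$ add the mean of $\rho$ independent copies of $a_{w'}$. This vector has at most $s=\rho l$ non-zero entries, and
\[
\Cov\bar a_w=\Cov_p(\nabla Q_p)+\rho^{-1}\Ex_p\textstyle\sum_{w'\in p}\Cov a_{w'}.
\]
Let $\nu_w$ be the law of the difference of two independent copies of $\bar a_w$, and let $\nu=\sum_k\sum_{w\in OD^k}\frac{d_w}{2\gamma_k}\nu_w$. By \eqref{eq:S},
\[
C:=\sum_\xi\nu(\xi)\,\xi\xi^\top=\sum_k\frac1{\gamma_k}\Bigl(S_k+\frac1\rho\sum_{j>k}S_j\Bigr)
=\sum_j\Bigl(\frac1{\gamma_j}+\frac1\rho\sum_{k<j}\frac1{\gamma_k}\Bigr)S_j.
\]
The choice of $\rho$ in \eqref{eq:const} ensures that
\begin{equation}\label{eq:C}
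\nabla^2\Phi(t)\preceq C\preceq2\nabla^2\Phi(t).
\end{equation}

Next we sample from $\nu$ reweighted by the square of a linear form. Sampling of this kind by second-moment dynamic programming was used by Kulesza and Taskar \cite{KT}. Here one preprocessing pass must serve all correspondences, and each sample must cost only about its own length.

\begin{lemma}\label{lem:sample}
Let $g\in\mathbb R^n$. In $O(W)$ operations one can compute $\ip{Cg}{g}$. If this number is positive, one can afterwards draw $\xi$ with probability $\nu(\xi)\ip g\xi^2/\ip{Cg}g$ in $\tO(s)$ operations per sample.
\end{lemma}

\begin{proof}
We first describe a process that generates $\xi\sim\nu_w$. It keeps the part of $\xi$ produced so far and a list of items. An item consists of a node of a route graph, a coefficient $c$, and a type, averaged or plain. Initially $\xi=0$, and there are two averaged items at the root of $w$, with coefficients $1$ and $-1$.

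At each move we take the first item. If its node has no outgoing arc, we delete it. Otherwise we move it along an arc drawn with the probabilities found by the loading. If the label is a real edge $e$, we add $c$ to $\xi_e$. If the label is a virtual edge $w'$, we create plain items at the root of $w'$: an averaged item creates $\rho$ of them with coefficient $c/\rho$, and a plain item creates one with coefficient $c$. The list becomes empty after $\tO(s)$ moves.

For every node and type, consider the future contribution to $\ip g\xi$ of an item with $c=1$, including the items it creates. The means and variances of all these contributions are found in one backward pass, by the laws of total expectation and total variance. This costs $O(W)$ and gives
\[
\ip{Cg}g=\sum_k\sum_{w\in OD^k}\frac{d_w}{\gamma_k}\Var\ip g{\bar a_w}.
\]

The items evolve independently. Given the current state, the mean of the final value of $\ip g\xi$ is its current value plus the means of the items multiplied by $c$. Its variance is the sum of their variances multiplied by $c^2$. We maintain these two numbers. Thus we know the conditional second moment $U$ of $\ip g\xi$. In $O(1)$ operations we also find its value $U'$ after each of the at most two possible moves.

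Now draw $w$ proportionally to its term in the last sum, by binary search in precomputed partial sums. Run the process with every arc probability multiplied by $U'/U$. The new probabilities add up to one, because $U$ is the expectation of $U'$, and only states with $U>0$ are visited. Along a complete history the factors telescope to $\ip g\xi^2/(2\Var\ip g{\bar a_w})$. Multiplying by the probability of $w$ and summing over $w$ and the histories gives the stated law.
\qed
\end{proof}

The next proof follows the recursive leverage score sampling of Kapralov et al. \cite{KLM}, with Gaussian estimates of the scores in the spirit of \cite{SpS}. Woodruff and Zandieh \cite{WZ} used this scheme for implicit tensor product matrices. We use only logarithmically many Gaussian vectors, so the scores of some trips will be underestimated. We show that these trips contribute little to $C$.

\begin{lemma}\label{lem:sketch}
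Property (A3) holds.
\end{lemma}

\begin{proof}
We use two standard facts. First, a $\chi^2$ variable with $k$ degrees of freedom exceeds $2k$ with probability at most $e^{-k/8}$, and is below $k/4$ with probability at most $e^{-k/8}$. The second is the matrix Bernstein inequality \cite{Tro}. Let $Z_i$ be independent symmetric $n\times n$ matrices with $\Ex Z_i=0$, $\norm{Z_i}\le U$ and $\norm{\sum\Ex Z_i^2}\le v$. Then
\[
\Pr\bigl\{\norm{\textstyle\sum Z_i}\ge y\bigr\}\le2n\exp\bigl(-y^2/(2v+2Uy/3)\bigr).
\]

Call $B$ a \emph{$\mu$-sketch} if $\norm B_F^2\le4L$ and
\begin{equation}\label{eq:sk}
-\tfrac12K\preceq B^\top B-C\preceq\tfrac12K,\qquad K:=C+\mu I.
\end{equation}
By \eqref{eq:C}, a $\mu$-sketch satisfies the inequalities of (A3). Since $\tr C\le2L$, the zero matrix is a $\mu$-sketch for $\mu\ge2L$. It therefore suffices to turn a $2\mu$-sketch $B_0$ into a $\mu$-sketch, and to do this $O(\ln(2+L/\mu))$ times.

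\emph{Scores.} The matrix $P=B_0^\top B_0+2\mu I$ satisfies $K/2\preceq P\preceq3K$. For $j=1,\dots,J$ let $g_j=P^{-1}(B_0^\top g_j'+\sqrt{2\mu}\,g_j'')$, where $g_j'$, $g_j''$ are independent standard Gaussian vectors. Then $g_j$ is Gaussian with covariance $P^{-1}$. By Lemma~\ref{lem:quad} with $v=0$ and linear $\chi$, we compute $\hat g_j$ with $\norm{\hat g_j-g_j}_P\le\norm{g_j}_P/(6\sqrt n)$. Define
\[
\score(\xi)=\frac1J\sum_j\ip{\hat g_j}\xi^2.
\]
Call $\xi$ \emph{bad} if $\frac1J\sum_j\ip{g_j}\xi^2<\frac14\norm\xi_{P^{-1}}^2$, and \emph{good} otherwise. A fixed $\xi$ is bad with probability at most $e^{-J/8}$. Since $\tr(K^{-1}C)\le n$, the quantity
\[
b=\sum_{\xi\text{ bad}}\nu(\xi)\norm\xi_{K^{-1}}^2
\]
has expectation at most $ne^{-J/8}$. Hence, except with probability $2e^{-J/16}$,
\[
b\le ne^{-J/16}\qquad\text{and}\qquad\frac1J\sum_j\norm{g_j}_P^2\le2n.
\]
We condition on vectors $g_j,\hat g_j$ with all these properties, and take $J\ge16\ln(4n)$, so that $b\le1/4$. For every $\xi$ we then have $\frac1J\sum_j\ip{\hat g_j-g_j}\xi^2\le\frac1{16}\norm\xi_{P^{-1}}^2$. The triangle inequality in $\mathbb R^J$ gives
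\begin{align*}
\score(\xi)&\ge\tfrac1{16}\norm\xi_{P^{-1}}^2\ge\tfrac1{48}\norm\xi_{K^{-1}}^2&&\text{for good }\xi,\\
\score(\xi)&\le\norm\xi_{P^{-1}}^2\le2\norm\xi_{K^{-1}}^2&&\text{for bad }\xi.
\end{align*}
Also $C\preceq2P$, and therefore $\frac1J\sum_j\ip{C\hat g_j}{\hat g_j}\le2(7/6)^2\cdot2n\le6n$.

\emph{Rows.} We draw $q$ independent rows $b_i$ of $B$. For each row, choose $j$ with probability $\ip{C\hat g_j}{\hat g_j}/(6nJ)$; with the remaining probability the row is zero. Given $j$, draw $\xi$ by Lemma~\ref{lem:sample} with $g=\hat g_j$, and set
\[
b_i=\xi\sqrt{6n/(q\score(\xi))}.
\]
In this way $\xi$ appears with probability $\nu(\xi)\score(\xi)/(6n)$. The probability that some row comes from a bad $\xi$ is at most $2qb/(6n)\le qe^{-J/16}$.

Put $Y_i=K^{-1/2}b_ib_i^\top K^{-1/2}$ if row $i$ comes from a good $\xi$, and $Y_i=0$ otherwise. Then $0\preceq Y_i\preceq UI$ with $U=288n/q$, and
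\[
\sum_i\Ex Y_i=\sum_{\xi\text{ good}}\nu(\xi)K^{-1/2}\xi\xi^\top K^{-1/2}\preceq I.
\]
This matrix differs from $K^{-1/2}CK^{-1/2}$ by at most $b\le1/4$ in norm. Apply the Bernstein inequality to $Z_i=Y_i-\Ex Y_i$ with $v=U$ and $y=1/4$. It shows that \eqref{eq:sk} fails with probability at most
\begin{equation}\label{eq:fail}
qe^{-J/16}+2ne^{-1/(35U)}.
\end{equation}

Finally, $\Ex\norm B_F^2\le\tr C\le2L$, so $\norm B_F^2\le4L$ with probability at least $1/2$. We draw $B$ up to $J$ times and keep the first matrix with this property. All attempts fail with probability at most $2^{-J}$, and the conditioning at most doubles \eqref{eq:fail}.

For any $\delta'\in(0,1)$, the total failure probability is thus below $\delta'$ for suitable $q=O(n\ln(2n/\delta'))$ and $J=O(\ln(2q/\delta'))$. The work consists of $J$ calls of Lemma~\ref{lem:quad} with $\kappa\le2L/\mu$, $J$ preprocessing passes of Lemma~\ref{lem:sample}, and at most $qJ$ samples with their scores. This is $\tO(W+sn+s\sqrt{nL/\mu})$ operations. It remains to take $\delta'$ equal to $\delta$ divided by the number of halvings.
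\qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let the costs $\tau_e$ be non-decreasing, $\gamma_1,\dots,\gamma_m>0$, $T\ge1$ and $\delta\in(0,1)$. Apply the method of Section 2 to the dual problem, and put
\[
\bar x=\frac1A\sum_i\alpha_ix(t_i),\qquad \bar f=f(\bar x)=-\frac1A\sum_i\alpha_i\nabla\Phi(t_i).
\]
Let $N=1+(3mGR/\gamma)^{2/3}$. With probability at least $1-\delta$, the method makes $\tO(N)$ passes through the route graphs and
\[
\tO\bigl(N(W+\rho ln)+\rho l\sqrt n\,T\bigr)
\]
operations in total, and
\[
0\le F(\hat t)+\Psi(\bar x)\le\frac{L\norm{\tau(\bar f)-t_0}^2}{2T^2}\le\frac{4LR_2^2}{T^2},\qquad
F(\hat t)-F(t^*)\le\frac{LR^2}{2T^2}.
\]
The vectors $\hat t$ and $\bar f$ are explicit, and $\bar x$ is represented by the pairs $(\alpha_i,t_i)$. Neither $R$ nor $R_2$ has to be known.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:deriv} and \ref{lem:sketch}, Theorem~\ref{th:general} applies, and every step makes $\tO(1)$ passes. This gives the bounds on the work. The bound on $F(\hat t)-F(t^*)$ follows from \eqref{eq:pd} with $u=t^*$.

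By the equality case of \eqref{eq:gibbs},
\[
\Phi(t_i)+\ip{\nabla\Phi(t_i)}{u-t_i}=-\Ent(x(t_i))-\ip{f(x(t_i))}u.
\]
Since $\bar x\in X$ and $\Ent$ is convex, \eqref{eq:pd} implies
\[
F(\hat t)+\Ent(\bar x)+\ip{\bar f}u-h(u)\le\frac{L\norm{u-t_0}^2}{2T^2}.
\]
For $u=\tau(\bar f)\in\partial\sigma(\bar f)$, the left-hand side equals $F(\hat t)+\Psi(\bar x)\ge0$. Finally, $\norm{u-t_0}^2\le2\norm{u-t^*}^2+2\norm{t^*-t_0}^2\le8R_2^2$.
\qed
\end{proof}

If the costs are $L_\tau$-Lipschitz, the restarted fast gradient method converges linearly and spends $O(W(1+\sqrt{LL_\tau}))$ operations per halving of the error. The saving persists in this case.

\begin{corollary}
Let all $\tau_e$ be $L_\tau$-Lipschitz. With probability at least $1-\delta$, a duality gap at most $\varepsilon$ is reached in
\[
\tO\Bigl(\bigl(N(W+sn)+s\sqrt{nLL_\tau}\bigr)\ln\bigl(2+R^2/(L_\tau\varepsilon)\bigr)\Bigr)
\]
operations.
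\end{corollary}

\begin{proof}
Now $h$ is $L_\tau^{-1}$-strongly convex. Take $T=\max\{1,2\sqrt{LL_\tau}\}$. The last bound of Theorem~\ref{th:main} gives $\norm{\hat t-t^*}\le R/2$. Let $\Delta$ be the duality gap and $u=\tau(\bar f)$, so that $\bar f\in\partial h(u)$. By \eqref{eq:gibbs},
\[
\Delta\ge F(t^*)+\Psi(\bar x)\ge h(t^*)-h(u)-\ip{\bar f}{t^*-u}\ge\frac{\norm{u-t^*}^2}{2L_\tau}.
\]
Theorem~\ref{th:main} then gives $\Delta\le LT^{-2}(R^2+2L_\tau\Delta)$, whence $\Delta\le R^2/(2L_\tau)$. Each restart from $\hat t$ divides this bound by four. Restart $j$ is given the failure probability $\delta/(2j^2)$.
\qed
\end{proof}

Let us compare Theorem~\ref{th:main} with earlier work. Take $W\asymp|O|nl$, with $O=O^1$, which is the estimate used in \cite{DGG}, and let $\rho$ be bounded. The table gives the total work for the accuracy $LR^2/T^2$, up to logarithms. Its three middle lines are what general-purpose methods give when applied to the dual problem.
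\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Method & Work\\
\hline
Accelerated primal-dual gradient \cite{DGG} & $WT$\\
Variance reduction over origins, $m=1$ \cite{Kat} & $W+WT/\sqrt{|O|}$\\
Accelerated Newton \cite{Doi}, Hessian built by columns & $NnW$ and subproblems\\
Cutting planes \cite{JLSW} & $nW+n^3$\\
Theorem~\ref{th:main} & $NW+WT/(|O|\sqrt n)$\\
\hline
\end{tabular}
\end{center}
Suppose that we are allowed, up to logarithms, the work of $S\ge N$ iterations of \cite{DGG}. Choosing $T=S|O|\sqrt n$, we obtain the gap $4LR_2^2/(|O|^2|E|S^2)$ in place of $4LR_2^2/S^2$. The condition $S\ge N$ is mild. If all $G_w$ are equal, the bound \eqref{eq:old} falls below $\gamma$ per user only when the number of iterations exceeds $GR/\gamma$, while $N$ grows as $(mGR/\gamma)^{2/3}$.

The last line of the table is smaller than all the others when $N\ll n$ and $N\sqrt{|O|}\ll T\ll|O|n^{3/2}$. For instance, let $m=1$, $|O|\asymp n$, $G=l\asymp\sqrt n$, $R\asymp\gamma\sqrt n$ and $T=n^{3/2}$. Then the first line is $n^4$, the best of the middle lines is $n^{7/2}$, and the last is $n^{19/6}$. Outside this range another line may be preferable, and we do not claim that \eqref{eq:new} is optimal.

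The primal-dual gradient methods developed later for nested traffic models \cite{Kub} still load the whole network in every iteration. The Newton method of \cite{BB} for logit equilibrium has a local convergence guarantee. The results closest to ours in form are those of Agarwal et al. \cite{AKK}, who combine leverage score sampling with accelerated stochastic methods for regression, and of Podlipnova et al. \cite{Pod}, who accelerate sparse coordinate steps for entropy-regularized linear programs. Both read an explicit data matrix, which here would list every trip. Lemmas~\ref{lem:deriv}--\ref{lem:sketch} remove the need for such a list and allow different parameters $\gamma_k$ on different levels.

\end{document}
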